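# Nested or NP-Hard: A Classification of Diversity Measures for Joint M-Best-Diverse Labelings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint inference of $M$ diverse labelings of a submodular energy. The known exact methods require a node-wise diversity measure and return nested labelings, so their segmentations can only grow or shrink. We determine all diversity measures for which exact inference is efficient. The result covers every $M$, every number of labels and permutation invariant diversity terms of any order. If the terms satisfy an explicit condition, which we call zigzag concavity, the problem is solvable in polynomial time for all submodular energies. Otherwise it is NP-hard already for total variation energies. The tractable class contains high-order measures, as well as measures that are not supermodular on nested tuples. Nevertheless, every tractable problem has a nested solution: a measure that forces a non-nested solution on even one instance is NP-hard. For sums of pairwise dissimilarities and $M\ge3$ the criterion has a closed form. With binary labels it leaves essentially only the weighted Hamming distance, so the parametric method of Kirillov et al. solves every such problem that is not NP-hard.

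## 1 Introduction

The labeling of lowest energy in a graphical model is often not the one a user wants. A common remedy is to return $M$ labelings that have low energy and differ from each other. Batra et al. [1] compute them one after another. Kirillov et al. [9] minimize a single objective, the total energy minus a diversity measure, and obtain better results at a higher computational cost.

For submodular energies this joint problem can sometimes be solved exactly. If the diversity measure is a sum over nodes, some optimal tuple of labelings is *nested*, and under further conditions it is found by submodular minimization [10]. For binary labels and concave measures, Kirillov, Shekhovtsov, Rother and Savchynskyy [11] reduce the problem to $M$ independent minimizations from one parametric family.

These are sufficient conditions, and they come with a visible restriction. If an image contains two ambiguous objects, a nested tuple cannot offer both "only the first" and "only the second". One would like to reward differences between patches or boundaries as well. This raises two questions. Which diversity measures allow exact and efficient inference? Does any of them escape nestedness? We answer the first question completely and the second one negatively, unless P = NP.

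**Related work**

The closest works are [10, 11]. Diversity measures of higher order, such as those based on label transitions, were used by Prasad et al. [14] within a greedy scheme. De Berg et al. [2] and Iwamasa et al. [8] find diverse solutions of problems whose solutions form a distributive lattice, such as minimum cuts and stable matchings. They treat particular measures, including the Hamming distance, coverage and concave functions of multiplicities. Their solutions are nested too.

Our hardness proof uses the dichotomy for finite-valued constraint satisfaction of Thapper and Živný [16], together with a theorem of Kolmogorov, Thapper and Živný [12]. Their criterion applies to any fixed finite set of cost functions. In our setting it asks for a probability distribution on the binary operations of the set of all $M$-tuples of labels, and it does not describe the tractable measures or their solutions. Explicit classifications are known for three-element domains [7], for languages with all unary functions [13] and for generalized 0-extension problems [3]. None of them covers our problem, where the same unary potentials act on all $M$ labelings and the diversity terms are arbitrary.

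The tractable class that we arrive at is closely related to skew bisubmodular functions [7, 4] and to the L-convex functions on oriented graphs of Hirai [6] and of Dvořák and Kolmogorov [3]. We take two ideas from this line of work: combining submodularity on orthants with convexity along axes, and proving convexity of a Lovász-type extension.

**Contribution**

• We give a necessary and sufficient condition for tractability of the joint $M$-best-diverse problem with submodular energies (Theorem 2). The algorithm needs only function values and is polynomial also in $M$ and in the number of labels.

• We show that nestedness is necessary for tractability (Corollary 1).

• For sums of pairwise dissimilarities and $M\ge3$ we list all tractable measures (Corollary 2). In the binary case this gives a converse to the main result of [11] (Corollary 3).

## 2 Background and Problem Definition

**Energy Minimization** Let $\mathcal V$ be a finite set of nodes and $L=\{0,\dots,K\}$, $K\ge1$, an ordered set of labels. An energy $E\colon L^{\mathcal V}\to\mathbb Q$ is *submodular* if
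$$E(y\vee y')+E(y\wedge y')\le E(y)+E(y')$$
for all labelings $y,y'$, where $\vee$ and $\wedge$ are the node-wise maximum and minimum. A basic subclass consists of the *total variation energies*
$$E(y)=\sum_v\theta_v(y_v)+\sum_{u,v}w_{uv}|y_u-y_v|,\qquad w_{uv}\ge0 .$$
For $K=1$ these are the Potts energies of binary segmentation. We write $[\![A]\!]$ for the indicator of a statement $A$ and $\mathbb E$ for expectation.

**Joint-DivMBest Problem** Fix $M\ge2$ and write $\{y\}=(y^1,\dots,y^M)$. A *diversity term* of order $r$ is a function $\Delta\colon(L^r)^M\to\mathbb Q$ that is invariant under permutations of its $M$ arguments. Terms of order one are called *node-wise*.

Let $\mathcal D$ be a family of diversity terms. An instance for $\mathcal D$ consists of a submodular energy $E$ and a list of factors $f$. Each factor is a tuple of distinct nodes with a term $\Delta_f\in\mathcal D$ and a rational weight $\lambda_f\ge0$. The task is to minimize
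$$E^M(\{y\})=\sum_{m=1}^ME(y^m)-\sum_f\lambda_f\,\Delta_f(y^1_f,\dots,y^M_f).\tag{1}$$
We call $\mathcal D$ *NP-hard* if this task is NP-hard for some finite subfamily of $\mathcal D$, even when $E$ is a total variation energy.

**Example 1** (Sums of dissimilarities). A *dissimilarity* on $L^r$ is a symmetric function $d\colon L^r\times L^r\to\mathbb Q_{\ge0}$ with $d(a,a)=0$. It defines the term
$$\Delta_d(\{y\})=\sum_{m<m'}d(y^m,y^{m'}).$$
The Hamming diversity is the case $r=1$, $d(a,b)=[\![a\ne b]\!]$.

**Nested Tuples and Counts** A tuple is *nested* if $y^1\le\dots\le y^M$ node-wise. The *counts* of an arbitrary tuple are
$$c_{v,k}=|\{m: y_v^m<k\}|,\qquad k=1,\dots,K .$$
They satisfy
$$0\le c_{v,1}\le\dots\le c_{v,K}\le M\quad\text{for every node }v.\tag{2}$$
An integer vector satisfying (2) is a *count vector*, and the pairs $i=(v,k)$ are its *coordinates*. Every count vector $c$ belongs to exactly one nested tuple $Y(c)$, given by
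$$y_v^m\ge k\iff c_{v,k}<m.\tag{3}$$
Raising $c_{v,k}$ from $a$ to $b$ within (2) lowers $y_v^m$ from $k$ to $k-1$ for $a<m\le b$ and changes nothing else. For a function $\Delta$ of tuples we write $\Delta[c]=\Delta(Y(c))$.

**Valued Constraint Satisfaction** Let $\Gamma$ be a finite set of rational-valued functions whose arguments range over a finite set $D$. The problem VCSP$(\Gamma)$ is to minimize a non-negative combination of functions from $\Gamma$, each applied to some of the variables. An operation $\varphi\colon D^n\to D$ is *symmetric* if its value does not depend on the order of its arguments. Operations act on vectors coordinate-wise.

**Theorem 1** ([16, 12]). *Either VCSP$(\Gamma)$ is NP-hard, or for every $n\ge2$ there is a random symmetric operation $\varphi\colon D^n\to D$ such that*
$$\mathbb E\,h(\varphi(x^1,\dots,x^n))\le\frac1n\sum_{l=1}^nh(x^l)\tag{4}$$
*for all $h\in\Gamma$ and all argument vectors $x^1,\dots,x^n$ of $h$.*

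## 3 Classification of Diversity Measures

**Definition 1.** *A* pattern $(T,\rho,\sigma)$ *consists of*

- *a set of* levels $T=\{0=t_0<t_1<\dots<t_J=M\}\subseteq\{0,\dots,M\}$;
- *a random non-decreasing map $\rho\colon\{0,\dots,M\}\to T$ with $\rho(t)=t$ for $t\in T$ and $\mathbb E\rho(a)=a$ for all $a$;*
- *a sign $\sigma_j\in\{+1,-1\}$ for each* step $[t_{j-1},t_j]$.

*A level $t_j$, $0<j<J$, is a* turning level *if $\sigma_j\ne\sigma_{j+1}$.*

If all counts of a nested tuple lie in $T$, then the labelings $y^m$ with $t_{j-1}<m\le t_j$ coincide. The sign $\sigma_j$ says whether the labels of this group are read in the usual or in the reversed order. We call a pattern *full* if $T=\{0,\dots,M\}$. In that case $\rho$ is the identity.

**Definition 2.** *A term $\Delta$ is* zigzag concave *for a pattern if the following conditions hold.*

**(Z1)** *For every tuple $\{y\}$, with count vector $c$,*
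$$\Delta(\{y\})\le\mathbb E\,\Delta[\rho(c)],$$
*where one sample of $\rho$ is applied to all coordinates.*

**(Z2)** *For any two distinct coordinates and any steps $j,j'$, possibly equal,*
$$\sigma_j\sigma_{j'}\big(\Delta[t_j,t_{j'}]+\Delta[t_{j-1},t_{j'-1}]-\Delta[t_j,t_{j'-1}]-\Delta[t_{j-1},t_{j'}]\big)\ge0 .$$

**(Z3)** *For any coordinate, any turning level $t$ and any levels $a<t<b$,*
$$(b-a)\,\Delta[t]\ge(b-t)\,\Delta[a]+(t-a)\,\Delta[b].$$

*In (Z2) and (Z3) the coordinates not shown are fixed at arbitrary levels, and an inequality is required only if all vectors in it are count vectors. A family is zigzag concave if all its terms are zigzag concave for one common pattern.*

We call the bracket in (Z2) a *mixed difference*. For a full pattern, (Z1) says that sorting the labels at every node does not decrease diversity. If all signs are positive, (Z3) is void and (Z2) is supermodularity on nested tuples.

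**Example 2** (Multiplicities). Let $n_l$ be the number of labelings that give label $l$ to a node, and let $\Delta=\sum_l\psi(n_l)$ with $\psi$ concave. This includes the Hamming diversity and coverage, cf. [2, 8]. Sorting preserves $\Delta$, and each $n_l$ is a difference of consecutive entries of (2). A concave function of a difference is supermodular, so the full pattern with positive signs applies.

**Example 3** (Shared boundaries). Let $K=1$ and $\Delta=-\psi(n)$, where $n=|\{m:y_u^m\ne y_v^m\}|$ and $\psi$ is convex and non-decreasing. This term of order two penalizes labelings that cut the same edge. We have $n\ge|c_{u,1}-c_{v,1}|$, with equality for nested tuples. Hence the same pattern applies.

**Example 4** (Spread). On any set of nodes let
$$\Delta=\psi\Big(\sum_v\big(\max_my_v^m-\min_my_v^m\big)\Big)=\psi\Big(\sum_i[\![0<c_i<M]\!]\Big),$$
with $\psi$ convex and non-decreasing. Take a full pattern with $\sigma_1=+1$ and $\sigma_M=-1$. Sorting preserves $\Delta$. The first step raises the argument of $\psi$, the last step lowers it and the other steps leave it unchanged, which gives (Z2). Along one coordinate $\Delta$ is constant on $\{1,\dots,M-1\}$ and no larger at $0$ and $M$, which gives (Z3). This term is in general not supermodular on nested tuples. For $M=2$ it includes $(y_v^1-y_v^2)^2$.

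The main result states that these conditions describe all tractable cases. For running times we assume that $E^M$ is scaled to integer values and that a bound $|E^M|\le B$ is known.

**Theorem 2.** *Let $\mathcal D$ be any family of diversity terms.*

1. *If $\mathcal D$ is zigzag concave, then every instance of (1) has a nested minimizer. Given $T$ and $\sigma$, one can be found with running time and number of evaluations of $E^M$ polynomial in $|\mathcal V|$, $K$, $M$ and $\log B$.*
2. *Otherwise $\mathcal D$ is NP-hard.*

The algorithm is described in Section 4 and the remaining proofs are in the supplement. We first draw the consequences.

**Corollary 1** (Nested or NP-hard). *If a single instance for $\mathcal D$ has no nested minimizer, then $\mathcal D$ is NP-hard.*

**Corollary 2.** *Let $M\ge3$ and let $d$ be a dissimilarity on $L^r$. Then $\Delta_d$ is zigzag concave if and only if there are dissimilarities $d_1,\dots,d_r$ on $L$ such that*
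$$d(a,b)\le\sum_{v=1}^rd_v(a_v,b_v)\quad\text{for all }a,b\in L^r,\text{ with equality if }a\le b,\tag{5}$$
*and, for all $v$ and $0\le k<l<K$,*
$$d_v(k,l)+d_v(k+1,l+1)\ge d_v(k+1,l)+d_v(k,l+1).\tag{6}$$
*For every other $d$ the family $\{\Delta_d\}$ is NP-hard.*

In particular, the following dissimilarities are NP-hard for every $M\ge3$:

- $\psi(|a-b|)$ on one node, unless $\psi$ is concave on $L$. With three or more labels, the squared distance is thus tractable for two labelings and NP-hard for three.
- Any non-linear function of the Hamming distance on a patch, for example $[\![a\ne b]\!]$ on two or more nodes.
- The difference of boundaries $\big|[\![a_u\ne a_v]\!]-[\![b_u\ne b_v]\!]\big|$, in contrast to Example 3.

**Corollary 3.** *Let $K=1$, $M\ge3$, and let $\mathcal D$ consist of sums of dissimilarities. Unless $\mathcal D$ is NP-hard, every instance of (1) is solved by the highest minimizers of*
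$$E(y)+(M-2m+1)\sum_vw_vy_v,\qquad m=1,\dots,M,$$
*for weights $w_v\ge0$ that do not depend on $E$.*

Indeed, for $K=1$ the right-hand side of (5) is a weighted Hamming distance. Substituting it for each $d$ gives a lower bound on (1) that is exact on nested tuples. By [11, Theorem 2], the stated minimizers form a nested tuple that minimizes this lower bound.

**Corollary 4.** *For a finite family given by tables of values, zigzag concavity can be decided, and a pattern found, in time polynomial in the size of the tables.*

Indeed, a table has at least $2^M$ entries, while there are at most $3^M$ pairs $(T,\sigma)$ and at most $4^M$ non-decreasing maps. For each pair, (Z2) and (Z3) are checked directly and (Z1) is a linear program in the distribution of $\rho$.

## 4 Algorithmic Solution

Fix an instance whose terms are zigzag concave for $(T,\rho,\sigma)$. Let $\mathcal C_T$ be the set of count vectors with entries in $T$ and put $G[c]=E^M(Y(c))$.

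**Boxes** The turning levels cut $[0,M]$ into closed intervals, called *blocks*. All steps in a block have the same sign, and adjacent blocks have opposite signs. We order positive blocks in the usual way and negative blocks in reverse. A *box* is a product of blocks, one for each coordinate, with the product order.

**Convex Envelope** Let $P$ be the polytope defined by (2). Its vertices have entries $0$ and $M$, so $P=\operatorname{conv}\mathcal C_T$. For $p\in P$ define
$$\hat G(p)=\min\{\mathbb E\,G[c]:\ c\text{ is a random element of }\mathcal C_T,\ \mathbb Ec=p\}.\tag{7}$$
This function is convex and has the same minimum as $G$ on $\mathcal C_T$. There may be exponentially many boxes, but each value of $\hat G$ can be computed within one of them.

**Theorem 3.**

*(a) The minimum of $G$ on $\mathcal C_T$ equals the minimum of (1).*

*(b) For every box $Q$, the set $Q\cap\mathcal C_T$ is a sublattice of $Q$ and $G$ is submodular on it.*

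*(c) If a box $Q$ contains $p\in P$, then (7) is attained by a distribution supported in $Q$.*

**Algorithm** We derive part 1 of Theorem 2 from Theorem 3. Consider the polytope
$$\mathcal K=\{(p,\zeta):p\in P,\ \hat G(p)\le\zeta\le B+2\}.$$
It contains the ball of radius $1/(K+1)$ around the point with $p_{v,k}=kM/(K+1)$ and $\zeta=B+1$.

To test whether $(p,\zeta)\in\mathcal K$ for $p\in P$, choose a box $Q\ni p$. By (c) it suffices to test membership in
$$\mathcal K_Q=\operatorname{conv}\{(c,\zeta):c\in Q\cap\mathcal C_T,\ G[c]\le\zeta\le B+2\}.$$
Minimizing a linear function over $\mathcal K_Q$ amounts to minimizing $\langle w,c\rangle+\beta G[c]$ over $Q\cap\mathcal C_T$ for some $\beta\ge0$. By (b) this is submodular minimization on a distributive lattice. Encoding each coordinate by its thresholds represents the lattice as a ring family on at most $|\mathcal V|KM$ elements, whose implications are read off from (2). The minimization is therefore polynomial [15]. By the equivalence of optimization and separation [5, Theorem 6.4.9], so is the membership test.

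A linear function can be minimized to any prescribed accuracy over a bounded convex body given by a membership test and an inscribed ball [5, Section 4.3]. In polynomial time we thus find $(p,\zeta)\in\mathcal K$ with $\zeta<\min G+1$. Finally, we minimize $G$ on $Q\cap\mathcal C_T$ for a box $Q\ni p$. By (c) the result $c$ satisfies $G[c]\le\hat G(p)<\min G+1$. Since the values are integers, $Y(c)$ is a nested minimizer of (1) by (a). □

Without turning levels there is only one box, and a single submodular minimization suffices.

## 5 Conclusion and Outlook

We have characterized the families of diversity terms for which the Joint-DivMBest problem with submodular energies is tractable. They go beyond the node-wise measures, but all of them have nested solutions. A method that enforces non-nested diversity must therefore give up exactness or polynomial time, or restrict the instances. Our hardness result allows arbitrary graphs and repeated use of a term. It does not cover a fixed graph structure or a global term that is used only once. Classifying these settings remains open, as does replacing the ellipsoid method of Section 4 by a practical algorithm.

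# Supplementary Materials

Section 6 proves Theorem 3, which completes part 1 of Theorem 2. Section 7 proves part 2, and Section 8 proves Corollary 2.

## 6 Tractable Case

### 6.1 The Total Energy

**Lemma 1.** *Let $E$ be submodular and $\mathcal E(\{y\})=\sum_mE(y^m)$. Then $-\mathcal E$ is zigzag concave for every pattern.*

*Proof.* (Z1). As in [10], sort the tuple by a sorting network, where each comparator replaces two labelings by their minimum and maximum. This preserves the counts and does not increase $\mathcal E$. Hence $\mathcal E(\{y\})\ge\mathcal E[c]$. By (3), the tuple $Y(\rho(c))$ consists of $\rho(m)-\rho(m-1)$ copies of the $m$-th labeling of $Y(c)$, for $m=1,\dots,M$. Each multiplicity has expectation one, so $\mathbb E\,\mathcal E[\rho(c)]=\mathcal E[c]$.

(Z2). If $j\ne j'$, the two changes affect different labelings and the mixed difference is zero. If $j=j'$, then (2) forces the two coordinates to belong to different nodes. The mixed difference of $\mathcal E$ is then a sum of mixed differences of $E$, and these are non-positive.

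(Z3). Raising $c_{v,k}$ from $m-1$ to $m$ changes $\mathcal E$ by
$$E(y^m\text{ with }y_v=k-1)-E(y^m\text{ with }y_v=k).$$
The labels $y^m_u$, $u\ne v$, are non-decreasing in $m$. By submodularity, so is this increment. Thus $\mathcal E$ is convex along each coordinate. □

Conditions (Z1)–(Z3) are preserved by non-negative combinations, so $-E^M$ satisfies them. Condition (Z1) for $-E^M$ proves Theorem 3(a).

### 6.2 Midpoint Inequality

We define a rounding $R(a,b,\alpha,\theta)\in T$ of the point $p=(1-\alpha)a+\alpha b$, for $a,b\in T$, $\alpha\in[0,1]$ and $\theta\in(0,1)$.

If $a=b$, put $R=a$. Otherwise call $a$, $b$ and the turning levels between them *stations*. Take consecutive stations $\ell<h$ with $p\in[\ell,h]$. This interval lies in one block. Its *head* is the endpoint that is larger in the order of the block, and its *tail* is the other endpoint. Put
$$\tau=\frac{|p-\text{tail}|}{h-\ell},\qquad R=\begin{cases}\text{head},&\theta<\tau,\\ \text{tail},&\theta\ge\tau.\end{cases}$$
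If $p$ is a station, then $R=p$ for either choice of the interval. From now on $\theta$ is uniformly distributed, so $\mathbb ER=p$. For fixed $\theta$, the value $R$ moves monotonically from $a$ to $b$ as $\alpha$ grows.

**Lemma 2.** *$R(a,b,\alpha,\theta)$ is non-decreasing in $a$ and in $b$.*

*Proof.* Fix a level $s>0$, let $[t,t']$ be the block with $t<s\le t'$, and put $q=\Pr(R\ge s)$. The event $R\ge s$ is $\{\theta<q\}$ if this block is positive and $\{\theta\ge1-q\}$ otherwise. It therefore suffices to show that $q$ is non-decreasing in $a$ and $b$.

We have $q=0$ if $a,b<s$ and $q=1$ if $a,b\ge s$. By symmetry it remains to consider the region $a<s\le b$. There $q$ is the truncation to $[0,1]$ of
$$q^*=\frac{p-\ell}{h-\ell},\qquad \ell=\max(a,t),\quad h=\min(b,t').$$
Regard $a$ and $b$ as real variables. For $a\le t$, raising $a$ only raises $p$. For $a\ge t$ we have $q^*=\alpha(b-a)/(h-a)$, which is non-decreasing in $a$ because $h\le b$. For $b\ge t'$, raising $b$ only raises $p$. For $b\le t'$ we have $1-q^*=(1-\alpha)(b-a)/(b-\ell)$, which is non-increasing in $b$ because $a\le\ell$. □

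**Lemma 3.** *Let $x,\tilde x\in\mathcal C_T$ and $z_i=R(x_i,\tilde x_i,\tfrac12,\theta)$, with the same $\theta$ for all $i$. Then $z\in\mathcal C_T$ and*
$$\mathbb E\,G[z]\le\tfrac12\big(G[x]+G[\tilde x]\big).$$

*Proof.* The first claim follows from Lemma 2. For the second we move from $x$ to $\tilde x$ and show that the expected value of $G$ is convex along the way. The coordinates get slightly different starting times, so that changes of slope can be examined one at a time.

*The path.* Choose small numbers $\delta_i>0$ subject to the following rule for $i=(v,k)$ and $i'=(v,k+1)$. If both coordinates strictly increase from $x$ to $\tilde x$, then $\delta_i<\delta_{i'}$. If both strictly decrease, then $\delta_i>\delta_{i'}$. Such vectors $\delta$ form an open set with $0$ in its closure. For $0\le\alpha\le1-\max_i\delta_i$ put
$$z_i(\alpha,\theta)=R(x_i,\tilde x_i,\alpha+\delta_i,\theta).$$
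This is a count vector. If $i$ and $i'$ move in the same direction, then $z_i\le z_{i'}$ by Lemma 2 and the choice of $\delta$. Otherwise $\max(x_i,\tilde x_i)\le\min(x_{i'},\tilde x_{i'})$. We may therefore define $\Phi(\alpha)=\mathbb E\,G[z(\alpha,\theta)]$.

Each coordinate with $x_i\ne\tilde x_i$ has a threshold $\tau_i(\alpha)$, which is piecewise linear with non-zero slopes. It is continuous, because a turning level is the head of both adjacent intervals or the tail of both. Hence $\Phi$ is continuous and piecewise linear. Its slope can change only when two thresholds meet or when a coordinate passes a turning level.

Choose $\delta$ generic. Then linear pieces of different thresholds with equal slopes never meet. The time of each remaining event is an affine function of $\delta$ that depends on exactly the one or two coordinates involved. So different events occur at different times.

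*Two thresholds cross.* Let $\tau_i$ and $\tau_{i'}$ cross at a value in $(0,1)$. For $\theta$ near this value all other coordinates are constant. Let $G_{00},G_{10},G_{01},G_{11}$ be the corresponding values of $G$, where $1$ stands for head and $0$ for tail. All four vectors occur just before or just after the crossing, so they are count vectors. Near the event,
$$\Phi(\alpha)=\text{affine}(\alpha)+\min(\tau_i,\tau_{i'})\,(G_{11}+G_{00}-G_{10}-G_{01}).$$
By convexity of $P$, the whole rectangle spanned by the four vectors satisfies (2). Summing (Z2) for $-G$ over the pairs of steps in this rectangle shows that the bracket is non-positive. Since $\min(\tau_i,\tau_{i'})$ is concave in $\alpha$ near the event, $\Phi$ is convex there.

*A coordinate passes a turning level.* Let $p=\mathbb Ez_i$ pass the turning level $t$, and let $a<t<b$ be the adjacent stations. Near the event, $\tau_i$ is close to $0$ or to $1$, and all other thresholds stay away from these values. So the other coordinates are constant on the set of those $\theta$ for which $z_i\ne t$. Fixing them at these constants, we get
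$$\Phi(\alpha)=\text{affine}(\alpha)+\max(t-p,0)\,\frac{G[a]-G[t]}{t-a}+\max(p-t,0)\,\frac{G[b]-G[t]}{b-t}.$$
By (Z3) for $-G$ the sum of the two fractions is non-negative. As $p$ is affine in $\alpha$, the function $\Phi$ is convex here too.

Thus $\Phi$ is convex on its whole interval. Compare its value at the midpoint with its values at the endpoints, and let $\delta\to0$. The three distributions converge to those of $z$, $x$ and $\tilde x$, which proves the inequality. □

### 6.3 Proof of Theorem 3(b) and (c)

(b) Let $x,\tilde x\in Q\cap\mathcal C_T$. No turning level lies strictly between $x_i$ and $\tilde x_i$. So $z$ is the join of $x$ and $\tilde x$ in $Q$ for $\theta<\frac12$ and their meet otherwise. Lemma 3 gives both claims.

(c) Among the distributions attaining (7), choose one that minimizes $\mathbb E\sum_ic_i^2$. Draw $x$ and $\tilde x$ from it independently and form $z$ as in Lemma 3. Then $\mathbb Ez=p$, and by Lemma 3 the distribution of $z$ attains (7) as well.

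Given $x$ and $\tilde x$, the variable $z_i$ lies between $x_i$ and $\tilde x_i$ and has mean $(x_i+\tilde x_i)/2$. Hence $\mathbb Ez_i^2\le(x_i^2+\tilde x_i^2)/2$. If a turning level lies strictly between $x_i$ and $\tilde x_i$, then $z_i$ cannot take both of these values, and the inequality is strict. By minimality this never happens. So the values of each $c_i$ lie in a single block, and this block contains $p_i$.

If $p_i$ is not a turning level, only one block contains it. If it is a turning level, then it is an endpoint of the block, and $c_i=p_i$ with probability one. In both cases $c_i$ lies in every block that contains $p_i$. □

## 7 Hard Case

The patterns form a finite union of compact polytopes, and those that fit a given term form a closed subset. Hence, if $\mathcal D$ is not zigzag concave, neither is some finite subfamily. We may therefore assume that $\mathcal D$ is finite. We construct a set $\Gamma$ such that VCSP$(\Gamma)$ reduces to (1), and then show that the second alternative of Theorem 1 yields a pattern.

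### 7.1 Reduction

The domain consists of all subsets $X\subseteq\{1,\dots,M\}$. Write $X\oplus X'$ for the symmetric difference and $\langle a\rangle=\{1,\dots,a\}$. A tuple $\{y\}$ is determined by the sets $S_{v,k}(\{y\})=\{m:y_v^m<k\}$, and $S_i(Y(c))=\langle c_i\rangle$.

For $\Delta\in\mathcal D$ of order $r$ fix a rational $C>\max\Delta-\min\Delta$. Define a function of $rK$ sets $\mathbf X=(X_i)$ by
$$g_\Delta(\mathbf X)=\min_{\{y\}}\Big(-\Delta(\{y\})+C\sum_i|X_i\oplus S_i(\{y\})|\Big).$$
By the choice of $C$,
$$g_\Delta(S(\{y\}))=-\Delta(\{y\}).\tag{8}$$
Let $\Gamma$ consist of $|X|$, $-|X|$, $|X\oplus X'|$ and all $g_\Delta$. Each of these functions is unchanged when one permutation of $\{1,\dots,M\}$ is applied to all its arguments.

**Lemma 4.** *VCSP$(\Gamma)$ reduces in polynomial time to (1) with total variation energies.*

*Proof.* Large unary costs can restrict a node to any non-empty set of labels. Represent each variable $X$ by a node $x$ restricted to $\{0,K\}$, with $X=\{m:y_x^m=0\}$. Then $\pm|X|$ comes from a unary potential, and $|X\oplus X'|$ comes from the potential $|y_x-y_{x'}|/K$.

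For each occurrence of $g_\Delta$, add $r$ new nodes and put the term $\Delta$ on them. It remains to express $|X\oplus S_{v,k}|$ for such a node $v$. Add a node $u$ restricted to $\{k-1,k\}$. For every label $l$,
$$|y_u-l|-\operatorname{dist}(l,\{k-1,k\})=\big|[\![y_u<k]\!]-[\![l<k]\!]\big| .$$
The left-hand side is a total variation term plus a unary potential. Join $u$ to both $x$ and $v$ by this potential. Minimizing over $y_u$ leaves $\big|[\![y_x=0]\!]-[\![y_v<k]\!]\big|$, and the sum of this expression over the $M$ labelings is $|X\oplus S_{v,k}|$. □

From now on we assume that $\Gamma$ has the random symmetric operations of Theorem 1. Inequality (4), and those derived from it below, also hold for non-negative combinations of functions from $\Gamma$. We use this for
$$|X\setminus X'|=\tfrac12\big(|X\oplus X'|+|X|-|X'|\big).\tag{9}$$
All random objects below take finitely many values, and we discard outcomes of probability zero.

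### 7.2 Nestedness

Call a random non-decreasing map $\rho$ of $\{0,\dots,M\}$ into itself *admissible* if
$$\mathbb E\,h\big(\langle\rho(|X_1|)\rangle,\langle\rho(|X_2|)\rangle,\dots\big)\le h(X_1,X_2,\dots)\tag{10}$$
for all $h\in\Gamma$ and all arguments. Taking $h=\pm|X|$ shows that $\mathbb E\rho(a)=a$. The composition of two independent admissible maps is admissible.

**Lemma 5.** *There are a set $T\supseteq\{0,M\}$ and an admissible map $\rho$ with values in $T$ such that every admissible map fixes every element of $T$.*

*Proof.* Take $\varphi$ of arity $M!$ and apply it to the images $\pi X$ of a set $X$ under all permutations $\pi$. The multiset of these images depends only on $|X|$. Since $\varphi$ is symmetric, so does the result, which we denote by $U(|X|)$. By (4) and the invariance of $h$,
$$\mathbb E\,h\big(U(|X_1|),U(|X_2|),\dots\big)\le h(X_1,X_2,\dots).$$
Applying this to (9) with $X\subseteq X'$ shows that $U(0)\subseteq U(1)\subseteq\dots\subseteq U(M)$ in every outcome. A permutation, depending on the outcome, turns this chain into the sets $\langle|U(a)|\rangle$ without changing the value of $h$. Hence $a\mapsto|U(a)|$ is admissible.

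The distributions of admissible maps thus form a non-empty compact set. Choose an admissible $\rho$ maximizing $\sum_a\mathbb E\rho(a)^2$, and let $T$ be the set of all values it takes. Since $\mathbb E\rho(a)=a$, we have $0,M\in T$. If $\rho'$ is admissible and independent of $\rho$, then
$$\sum_a\mathbb E\,\rho'(\rho(a))^2=\sum_a\mathbb E\,\rho(a)^2+\sum_a\sum_{t\in T}\Pr(\rho(a)=t)\operatorname{Var}\rho'(t).$$
By maximality, $\operatorname{Var}\rho'(t)=0$ for all $t\in T$. Hence $\rho'(t)=t$. □

We take $T$ and $\rho$ from this lemma. In particular, $\rho$ itself fixes $T$. Inequality (10) for $h=g_\Delta$ and $X_i=S_i(\{y\})$, together with (8), is exactly (Z1).

### 7.3 Signs

Now take $\varphi$ of arity two, independent of $\rho$, and define a random symmetric operation on $T$ by
$$F(a,b)=\rho\big(|\varphi(\langle a\rangle,\langle b\rangle)|\big).$$
For a vector $x$ of levels write $h(x)=h(\langle x_1\rangle,\langle x_2\rangle,\dots)$. By (4) and (10),
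$$\mathbb E\,h(F(x,\tilde x))\le\tfrac12\big(h(x)+h(\tilde x)\big),\qquad h\in\Gamma.\tag{11}$$
The operation $F$ has three properties.

- $\mathbb EF(a,b)=(a+b)/2$, by (11) for $\pm|X|$.
- $F$ is non-decreasing in both arguments, by (11) for (9).
- $F(t,t)=t$ for $t\in T$. Indeed, for an independent copy $\rho'$ of $\rho$, the map $a\mapsto F(\rho'(a),\rho'(a))$ is admissible by (11), so it fixes $T$.

Consequently $F(a,b)$ lies between $a$ and $b$, and (11) remains valid when some arguments of $h$ are fixed at levels. Moreover, $F(t_{j-1},t_j)$ equals each endpoint of the step with probability $\frac12$.

Fix one outcome $F_0$ of $F$. Put $\sigma_j=+1$ if $F_0(t_{j-1},t_j)=t_j$ and $\sigma_j=-1$ otherwise.

**Lemma 6.** *Every $\Delta\in\mathcal D$ satisfies (Z2).*

*Proof.* Consider the four vectors in (Z2). Let $A$ be the average of $g_\Delta$ over $(t_{j-1},t_{j'-1})$ and $(t_j,t_{j'})$, and let $A'$ be its average over the other two. By symmetry, $F$ maps both pairs to the same random corner
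$$\big(F(t_{j-1},t_j),\,F(t_{j'-1},t_{j'})\big).$$
Let $\kappa$ be the probability that this corner belongs to the first pair. Each of its two entries is uniformly distributed, so opposite corners are equally likely. Thus (11), applied to both pairs, gives
$$\kappa A+(1-\kappa)A'\le\min(A,A').$$
If $A<A'$, then $\kappa=1$ and hence $\sigma_j=\sigma_{j'}$. If $A>A'$, then $\kappa=0$ and hence $\sigma_j\ne\sigma_{j'}$. By (8), the mixed difference of $\Delta$ is $2(A'-A)$, so it has the required sign. □

**Lemma 7.** *Every $\Delta\in\mathcal D$ satisfies (Z3).*

*Proof.* Suppose that the inequality in (Z3) fails at a level $t$. We show that $t$ is not a turning level.

Let $u\colon T\to\mathbb Q$ be the restriction of $g_\Delta$ to the coordinate in question. By (8), the value $u(t)$ lies strictly above the lower convex envelope of $u$. Subtract from $u$ the affine function that describes this envelope around $t$. The result $\bar u$ is non-negative, is positive at $t$, and has zeros on both sides of $t$. Let $a<t<b$ be the nearest zeros.

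Since $F$ preserves means, $\bar u$ satisfies (11). So $F(a,b)$ is a zero of $\bar u$ in $[a,b]$, that is, $F(a,b)\in\{a,b\}$. The event $\mathcal A=\{F(a,b)=b\}$ has probability $\frac12$.

Take any levels $a\le a'<b'\le b$. By monotonicity, $F(a',b)=b$ on $\mathcal A$. As $F(a',b)\ge a'$ always and its mean is $(a'+b)/2$, it equals $a'$ outside $\mathcal A$. By monotonicity again, $F(a',b')=a'$ outside $\mathcal A$. Its mean then forces $F(a',b')=b'$ on $\mathcal A$.

Thus $F_0$ chooses the upper endpoint of every step between $a$ and $b$, or the lower endpoint of every such step. In particular, the two steps adjacent to $t$ have the same sign. □

We have shown that either VCSP$(\Gamma)$ is NP-hard, and then so is $\mathcal D$ by Lemma 4, or $\mathcal D$ is zigzag concave. This proves part 2 of Theorem 2. □

## 8 Application to Sums of Dissimilarities

We prove Corollary 2. Its last sentence follows from Theorem 2.

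**Sufficiency** Assume (5) and (6), and take the full pattern with positive signs. By (5) we have $\Delta_d\le\sum_v\Delta_{d_v}$, with equality on nested tuples. The right-hand side is unchanged by sorting, which gives (Z1).

On nested tuples, mixed differences between different nodes vanish. For coordinates $(v,k)$ and $(v,l)$ with $k<l$, condition (2) forces the two steps to satisfy $m<m'$. Only the summand $d_v(y_v^m,y_v^{m'})$ contributes to the mixed difference, which equals
$$d_v(k-1,l-1)+d_v(k,l)-d_v(k,l-1)-d_v(k-1,l).$$
This is non-negative by (6), so (Z2) holds. Condition (Z3) is void.

**Necessity** Let $\Delta_d$ be zigzag concave. If $d$ vanishes on all pairs $a\le b$, then (Z1) gives $d=0$ and we are done. So assume that it does not.

*The pattern is full.* Choose $a\le b$ with $d(a,b)>0$. Apply (Z1) to the tuple with $n$ copies of $a$ and $M-n$ copies of $b$. Its rounding has $\rho(n)$ copies of $a$ and $M-\rho(n)$ copies of $b$, so
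$$n(M-n)\le\mathbb E\,\rho(n)(M-\rho(n))=n(M-n)-\operatorname{Var}\rho(n).$$
Hence $\rho(n)=n$ for all $n$.

*Mixed differences of $d$ are non-negative.* Let $\Lambda=\{(a,b)\in L^r\times L^r:a\le b\}$. Consider a unit square in $\Lambda$, obtained by raising two distinct entries of $(a,b)$ by one. We claim that the mixed difference of $d$ on it is non-negative.

If both entries belong to $a$, use the tuple $(a,b,\dots,b)$. Both changes concern step $1$, and the mixed difference of $\Delta_d$ is $M-1$ times that of $d$. So (Z2) gives the claim. If both entries belong to $b$, use $(a,\dots,a,b)$ in the same way.

Now let the entries be $a_u$ and $b_v$, where possibly $u=v$. Then $a+e_u\le b$, with $e_u$ the unit vector. For any $m<m'$ consider the four nested tuples with
$$y^n=a\ \ (n<m),\qquad y^m\in\{a,a+e_u\},\qquad y^n=b\ \ (m<n<m'),$$
$$y^{m'}\in\{b,b+e_v\},\qquad y^n=b+e_v\ \ (n>m').$$
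They form a square as in (Z2), for the distinct coordinates $(u,a_u+1)$ and $(v,b_v+1)$ and the steps $m$ and $m'$. The mixed difference of $\Delta_d$ on it equals that of $d$. If it were negative, (Z2) would give $\sigma_m\ne\sigma_{m'}$ for all $m<m'$. This is impossible for $M\ge3$, and the claim follows.

*The function $d$ is additive on $\Lambda$.* The set $\Lambda$ is the product of the sets $\Lambda_v=\{(a_v,b_v):a_v\le b_v\}$. Fix a unit move in $\Lambda_v$. By the claim, the increment of $d$ along this move is a non-decreasing function of the entries at the other nodes.

Extend the move to a chain of unit moves from $(0,0)$ to $(K,K)$. Since $d$ vanishes on the diagonal, the increments along the chain sum to zero when all other entries are $0$, and also when all other entries are $K$. Each increment therefore has the same value at these two extremes, and by monotonicity it is constant. It follows that
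$$d(a,b)=\sum_vd_v(a_v,b_v)\quad\text{on }\Lambda,$$
where $d_v$ is obtained from $d$ by setting the entries at all other nodes to $0$. Each $d_v$ is a dissimilarity, and the claim with $u=v$ gives (6).

*Arbitrary pairs.* Finally, apply (Z1) to $(a,b,\dots,b)$ for arbitrary $a,b\in L^r$. On the sorted tuple $\Delta_d$ equals $\sum_v\Delta_{d_v}$, and this sum is unchanged by sorting. Hence
$$(M-1)\,d(a,b)\le(M-1)\sum_vd_v(a_v,b_v),$$
which completes the proof of (5). □
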